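# Tight Bounds for Causal Effects and Their Moments on OrderSPNs

Claude

*Autonomous unpublished manuscript*

## Abstract

An OrderSPN is a probabilistic circuit that represents a posterior over causal graphs. For a linear model on $d$ variables and a circuit of size $M$, Wang, Wicker and Kwiatkowska computed all Bayesian averaged causal effects in $O(d^3M)$ time. We reduce this to $O(d^{\omega-1+\varepsilon}M)$, where $\omega\le 9/4$ is the matrix multiplication exponent, and prove unconditionally that $\Omega(d^{\omega-1}M)$ arithmetic operations are necessary. With at most $c$ candidate parents per variable, all effects of one cause take $O(cM)$ time, as do all pairs on regular circuits that branch at least three ways. We also go beyond posterior means. For every fixed $k$, all order-$k$ joint moments of the effects of one cause can be computed exactly in $O(cd^{k-1}M)$ time, and the exponent $k-1$ is optimal under the Strong Exponential Time Hypothesis. The posterior variances of all pairwise effects take $O(d^{\omega+\varepsilon}M)$ time, which is below the earlier bound for the means alone.

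## 1 Introduction

Observational data rarely single out one causal graph. A Bayesian analysis therefore treats the effect of an intervention as a random quantity, whose distribution reflects uncertainty about both the graph and its parameters. Summarizing this distribution is difficult, because there are super-exponentially many graphs and each may contain exponentially many paths from the cause to the outcome.

Wang et al. (2022) approached the problem by representing the posterior as an *OrderSPN*, a sum-product network over variable orders and graphs. On a circuit of size $M$, edge probabilities take $O(M)$ time. Their central inference result (Proposition 4 of their paper) is that the posterior means of all pairwise effects in a linear Gaussian model are tractable too, in $O(d^3M)$ time and $O(d^2M)$ space.

This leaves two questions. How much of the factor $d^3$ is needed? And can the circuit report its uncertainty about an effect, in addition to the mean? The second question matters because a mean of zero may describe either an absent effect or a large effect of unknown sign. We answer both, with the following contributions:

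- We compute all averaged effects in $O(d^{\omega-1+\varepsilon}M)$ time, and hence in $O(d^{5/4+\varepsilon}M)$ time. When candidate parent sets have bounded size, the time is $O(M)$ for a single cause. It is also $O(M)$ for all pairs if the circuit is regular and branches at least three ways.
- We extend exact inference to variances, covariances and all moments of any fixed order $k$. The time is $O(cd^{k-1}M)$ for one cause and $O(d^{k+\omega-2+\varepsilon}M)$ for all causes.
- We prove two matching lower bounds. The exponent $\omega-1$ for all means is optimal for arithmetic circuits. The exponent $k-1$ for one cause is optimal under the Strong Exponential Time Hypothesis (SETH). Both bounds already hold for regular OrderSPNs.

## 2 Related Work

Order-based Bayesian structure learning goes back to Friedman & Koller (2003). Exact averaging over all graphs is possible in exponential time, both for edge features (Koivisto & Sood, 2004) and for effects estimated by parent adjustment (Pensar et al., 2020). At larger scales, the posterior of an effect is usually sampled (Viinikka et al., 2020; Toth et al., 2024).

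The closest work is Wang et al. (2022), whose bottom-up recurrence for the means is our starting point. Later work has removed the candidate parent restriction at the leaves (Zhao et al., 2025) and estimated tail probabilities of effects by rare-event simulation (Zhang et al., 2026). We know of no earlier improvement to the $O(d^3M)$ bound, and of no exact higher-moment algorithm or lower bound for this query. Khosravi et al. (2019) compute moments of a predictor under a probabilistic circuit, but require the predictor to be a structurally compatible circuit. A sum over causal paths is not given in that form.

Several of our tools are classical. Moments of products of independent random matrices are described by Kronecker powers (Bellman, 1954), and related recurrences are used for probabilistic programs (Moosbrugger et al., 2022). Our batching schedule follows the ideas of on-line multiplication (Fischer & Stockmeyer, 1974) and of matrix algorithms with lookahead (Sankowski & Mucha, 2010). The arithmetic lower bound uses theorems of Strassen (1973), Schönhage (1981) and Baur & Strassen (1983). The conditional lower bound adapts the split-and-list reduction of Williams (2005) and Pătraşcu & Williams (2010).

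## 3 Background

### 3.1 OrderSPNs

Write $[d]=\{1,\dots,d\}$, with $d\ge2$. An OrderSPN (Wang et al., 2022) is a rooted tree whose nodes $N$ are labelled by disjoint sets $(S_N,U_N)$ of variables. We call $U_N$ the *scope*. The variables in $S_N$ precede it in the order. The root is a sum node labelled $(\emptyset,[d])$, and there are three kinds of node:

- A **leaf** $L$ has scope $\{j\}$ and carries a distribution over parent sets $G_j\subseteq S_L$.
- A **sum node** $T$ has $K_T\ge1$ children, all product nodes with the same label as $T$. Their weights $\phi_1,\dots,\phi_{K_T}$ are positive and sum to one.
- A **product node** labelled $(S,U)$ has a left child labelled $(S,U')$ and a right child labelled $(S\cup U',U'')$, where the nonempty sets $U',U''$ partition $U$. Each child is a sum node or a leaf.

To sample a graph $G$, descend into one random child of each sum node and both children of each product node, then draw parent sets independently at the leaves reached.

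Let $M$ be the number of edges and $\ell$ the number of leaves, so that $d\le\ell\le M$. The labels are determined by the tree and the leaf variables, and need not be stored. The parents of $j$ come from a candidate set $C_j$ of size at most $c$, where $1\le c\le d$. Taking $c=d$ imposes no restriction.

An OrderSPN is *regular* if every split has sizes $\lfloor|U|/2\rfloor$ and $\lceil|U|/2\rceil$, the children of each sum node use distinct splits, and sum nodes in the same layer have equally many children.

### 3.2 Causal Effects

In the linear model $X=XB+\epsilon$, the weight $B_{ij}$ is zero unless $i\in G_j$. The total effect $E_{ij}$ of $i$ on $j$ is the sum, over directed paths from $i$ to $j$, of the products of their weights. Equivalently,
$$E=(I-B)^{-1},$$
with $E_{ii}=1$. The Bayesian averaged effect is $\mathrm{BCE}(i,j)=\mathbb E[E_{ij}]$.

Like Wang et al., we assume that the columns of $B$ are independent given $G$, and that the law of column $j$ depends only on $G_j$. This holds for the BGe posterior (Viinikka et al., 2020). A leaf $L$ for $j$ then determines a random column $b_L$ supported on $S_L\cap C_j$. For a query of order $k$, we assume that $b_L$ has finite absolute moments of order $k$. The *leaf moments* are
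$$Q_L^{(m)}[u_1,\dots,u_m]=\mathbb E\big[b_L[u_1]\cdots b_L[u_m]\big],\qquad 1\le m\le k.$$

### 3.3 Cost Model

Arithmetic operations and lookups have unit cost. As in the earlier bound, the leaf quantities are computed beforehand. Wang et al. estimate the leaf means by sampling. Appendix B shows that, for their leaf distributions, all moments of fixed order can be tabulated exactly within their existing preprocessing budget.

Fix $\tau\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\tau)$ time and $O(n^2)$ space. Every $\tau\in(\omega,3]$ qualifies, and $\omega\le9/4$ (OpenAI, 2026; Pass, 2026). By cutting into $s\times s$ blocks, a product of dimensions $p\times q\times r$ costs
$$O(pqr\,s^{\tau-3})\qquad\text{whenever }p,q,r\ge s. \tag{1}$$
Hidden constants may depend on $k$ and $\tau$.

## 4 Tractable Moments of Causal Effects

### 4.1 Transfer Matrices

We first express the circuit as a product of random matrices. Draw $b_L$ at every leaf and a child at every sum node, all independently. For a leaf $L$ with scope $\{j\}$, and for a product node $P$ with left and right children $N',N''$, set
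$$F_L=I+b_Le_j^{\top},\qquad F_P=F_{N'}F_{N''}.$$
At a sum node $T$, let $F_T$ be the matrix of the chosen child. Define
$$W_N=\mathbb E[F_N^{\otimes k}],\qquad \Omega(U)=\{a\in[d]^k:\text{ some entry of }a\text{ lies in }U\}.$$
Note that $|\Omega(U)|\le k|U|d^{k-1}$.

**Proposition 1.** *The matrix $F_{\rm root}$ has the same law as $E$. At product and sum nodes,*
$$W_P=W_{N'}W_{N''},\qquad W_T=\sum_t\phi_tW_{P_t}.$$
*For every row vector $Z$ indexed by $[d]^k$, the vectors $ZW_N$ and $Z$ agree outside $\Omega(U_N)$.*

The matrix $W_N$ has $d^{2k}$ entries, so we avoid forming it and instead apply it in place to one table. Product nodes and sum nodes with a single child then need no arithmetic. Any other sum node must save and restore the entries in $\Omega(U_T)$. This can be expensive at an individual node, but the total is controlled by the number of leaves.

**Proposition 2.** *Every OrderSPN satisfies*
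$$\sum_T(K_T-1)|U_T|=\ell-d,\qquad\text{and hence}\qquad \sum_{T:\,K_T\ge2}K_T|U_T|\le2\ell .$$

### 4.2 Tractable Queries

The *order-$k$ moments of cause $i$* are the $d^k$ numbers
$$\mathbb E[E_{ij_1}\cdots E_{ij_k}],\qquad j_1,\dots,j_k\in[d].$$
Since $E_{ii}=1$, these include all moments of lower order. Our main result is the following.

**Theorem 1.** *Fix $k\ge1$. For every OrderSPN:*

*(a) The order-$k$ moments of one cause can be computed exactly in $O(cd^{k-1}M)$ time and $O(d^{k-1}\min\{M,d^2\})$ space.*

*(b) The order-$k$ moments of all $d$ causes can be computed exactly in*
$$O\big(\min\{c,d^{\tau-2}\}\,d^kM\big)$$
*time and $O(d^k\min\{M,d^2\})$ space.*

*For regular OrderSPNs, the two space bounds improve to $O(d^k)$ and $O(d^{k+1})$.*

For $k=1$, the whole BCE matrix takes $O(d^{\tau-1}M)$ time. Even schoolbook multiplication gives $O(cdM)$. For $k=2$, we obtain all posterior variances, and all covariances between effects of a common cause, in $O(d^\tau M)$ time.

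Part (a) combines Propositions 1 and 2. Part (b) also uses the fact that the sequence of leaf operations is known in advance. This lets us group the operations into matrix products, however unbalanced the tree is. The proof is in Appendix C.

### 4.3 Branching Circuits

Most nodes of a circuit that branches repeatedly have small scopes. Call a regular OrderSPN *$\kappa$-branching* if every sum node with more than eight variables in its scope has at least $\kappa$ children. Some such exemption is needed because small scopes admit few distinct splits. Both architectures used in the experiments of Wang et al. are $8$-branching.

**Theorem 2.** *Fix $\kappa\ge2$. On a $\kappa$-branching OrderSPN, the BCE matrix can be computed exactly in $O(d^2)$ working space and*

*(a) in $O(cM)$ time, if $2\kappa>2^\tau$;*

*(b) in $O(c^{3-\tau}d^{\tau-2}M)$ time, and hence in $O(dM)$ time, if $\tau<3$.*

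Part (a) applies to $\kappa=3$, since $\omega<\log_26$. With schoolbook multiplication it applies to $\kappa=5$. In these cases, all $d^2$ effects cost asymptotically no more than reading $c$ means at each leaf. The algorithm is the bottom-up recurrence of Wang et al. with zero rows removed, and the gain comes from the analysis in Appendix C.3.

| Query | Wang et al. (2022) | This paper |
|---|---|---|
| Means, one cause | $O(d^3M)$ | $O(cM)$ |
| Means, all pairs | $O(d^3M)$ | $O(\min\{cd,d^{\tau-1}\}M)$ |
| Means, all pairs, 3-branching | $O(d^3M)$ | $O(cM)$ |
| Variances, all pairs | not treated | $O(\min\{cd^2,d^{\tau}\}M)$ |
| Order-$k$ moments, one cause | not treated | $O(cd^{k-1}M)$ |

*Table 1. Running times for causal effect queries.*

### 4.4 Extensions

**Interventions and predictions.** A joint intervention sets the columns of the intervened variables to zero, so our results apply unchanged. Posterior predictive moments are covered too, provided the assumptions of Section 3.2 hold for each column together with its noise term. Prepend a constant variable $X_0=1$ and put $B_{0j}=\epsilon_j$, or the assigned value if $j$ is intervened on. Then $X_j=E_{0j}$, and Theorem 1(a) gives the joint moments of $X$.

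**Shared nodes.** We take OrderSPNs to be trees, as Wang et al. do, and Proposition 2 depends on this. If nodes are shared, the recurrences of Proposition 1 still hold, as one sees by unfolding the circuit. Evaluating them once per node gives the BCE matrix in $O(d^\tau M)$ time.

## 5 Lower Bounds for OrderSPNs

### 5.1 Averaged Effects

For a single order, the query is a triangular matrix inversion. One might hope that averaging over many orders would allow work to be shared between them. The next result rules out any resulting gain in the exponent.

**Theorem 3.** *Let $d\ge16$ be a power of two, and let $1\le K\le2^{d/4}$ be an integer. There is a regular OrderSPN structure of size $M=3K(d-1)$, with fixed sum weights and candidate sets, such that every arithmetic circuit over $\mathbb R$ computing its BCE matrix from its leaf means has $\Omega(d^{\omega-1}M)$ gates. Divisions are allowed, and the implied constant is absolute.*

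With unrestricted candidate sets, the optimal exponent of $d$ is therefore exactly $\omega-1$, for sizes $M$ ranging from linear to exponential in $d$. In particular, $O(d^{1+\varepsilon}M)$ arithmetic operations suffice for every $\varepsilon>0$ if and only if $\omega=2$.

### 5.2 Higher Moments

SETH (Impagliazzo & Paturi, 2001) asserts that for every $\delta>0$ there is a clause width for which satisfiability on $n$ variables cannot be decided in $O(2^{(1-\delta)n})$ time.

**Theorem 4.** *Fix an integer $k\ge2$, a rational $\alpha\ge1$ and $\varepsilon>0$. Under SETH, no word-RAM algorithm computes $\mathbb E[E_{ij}^k]$ exactly for one given pair $(i,j)$ in $O(d^{k-1-\varepsilon}M)$ time. This holds even for regular OrderSPNs with $c=2$, $M=d^{\alpha+o(1)}$, point-mass leaves, unit edge weights and rational sum weights of $O(\log d)$ bits.*

Thus each additional moment costs a factor of essentially $d$, and a single moment is essentially as hard as all $d^k$ moments in Theorem 1(a). Both lower bounds are proved in Appendix D.

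## 6 Conclusion

We have determined the arithmetic exponent of Bayesian averaged causal effects on OrderSPNs, and identified broad cases in which the query takes linear time. Exact inference extends to moments of every fixed order, at a cost for one cause that is optimal under SETH. An extension to the entire distribution is unlikely. Already for one order with independent edges and unit weights, $\Pr(E_{ij}>0)$ is two-terminal reliability in an acyclic graph, which is #P-hard (Provan & Ball, 1983).

Our results are theoretical, and exactness is relative to the distribution the circuit represents. The lower bounds use the general leaves allowed by the definition, so they do not exclude faster methods for a particular score. The optimal cost of all means on arbitrary large circuits with bounded $c$ remains open, as does that of higher moments for all causes.

# Appendix

## A Proofs of Structural Results

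### A.1 Transfer Matrices

*Proof of Proposition 1.* Read from left to right, the selected leaves give an order $\sigma$ and one column $b_j$ for each variable. The matrix $B$ with these columns has the law specified in Section 3.2, and
$$F_{\rm root}=(I+b_{\sigma_1}e_{\sigma_1}^\top)\cdots(I+b_{\sigma_d}e_{\sigma_d}^\top).$$

Multiply a row vector $x$ by these factors in turn. The factor for $j$ changes only coordinate $j$, adding the inner product of the current vector with $b_j$. The column $b_j$ is supported on predecessors of $j$, whose coordinates are already final. Hence the final vector $y$ satisfies $y=x+yB$. Since $x$ was arbitrary, $F_{\rm root}=(I-B)^{-1}$.

Given the choices at sum nodes, each entry of $F_N^{\otimes k}$ is a polynomial of degree at most $k$ in each of the independent leaf columns. Thus $W_N$ exists. At a product node, $F_{N'}$ and $F_{N''}$ are independent and
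$$(F_{N'}F_{N''})^{\otimes k}=F_{N'}^{\otimes k}F_{N''}^{\otimes k},$$
which gives the product recurrence. The sum recurrence follows by conditioning on the chosen child.

Finally, induction shows that $F_Ne_j=e_j$ for every $j\notin U_N$. For $a\notin\Omega(U_N)$, column $a$ of $W_N$ is therefore column $a$ of the identity. ∎

### A.2 Counting Leaves

*Proof of Proposition 2.* Let $\ell_N$ be the number of leaves in the subtree of $N$, and put $\eta(N)=\ell_N-|U_N|$. Then $\eta$ vanishes at leaves and is additive at product nodes. At a sum node,
$$\eta(T)=\sum_t\eta(P_t)+(K_T-1)|U_T|.$$
Expanding from the root, where $\eta=\ell-d$, proves the identity. The inequality follows because $K_T\le2(K_T-1)$ when $K_T\ge2$. ∎

## B Computation of Leaf Moments

Wang et al. use leaf probabilities proportional to a local score $p_j(G_j)$, restricted to $G_j\subseteq S_L\cap C_j$. For these leaves,
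$$Q_L^{(m)}[u]=\frac{\sum_{G_j\subseteq S_L\cap C_j}p_j(G_j)\,\mathbb E[B_{u_1j}\cdots B_{u_mj}\mid G_j]}{\sum_{G_j\subseteq S_L\cap C_j}p_j(G_j)}.$$

Both sums can be tabulated for all subsets of $C_j$ by the zeta transform, which Viinikka et al. (2020) use for the denominator. For each element of $C_j$ in turn, add the entry of every set omitting that element to the entry of the same set with the element included. One transform costs $O(c2^c)$. We need $O(c^k)$ transforms, so the cost is $O(c^{k+1}2^c)$ per variable once the conditional moments are known.

Under BGe, each column has a multivariate $t$ posterior given its parent set (Viinikka et al., 2020). If the degrees of freedom exceed $k$, its moments up to order $k$ have closed forms, computable in time polynomial in $c$. The total cost per variable is then $2^c\,\mathrm{poly}(c)=O(3^c)$, which is the preprocessing bound of Wang et al.

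## C Computation of Causal Effects

### C.1 One Cause

*Proof of Theorem 1(a).* We maintain a table $Z$ indexed by $[d]^k$, initially $(e_i^\top)^{\otimes k}$. We describe a procedure $\mathrm{Apply}(N)$ that replaces a symmetric table $Z$ by $ZW_N$. The result is again symmetric, since $F_N^{\otimes k}$ commutes with permutations of the $k$ indices. By Proposition 1, applying the procedure at the root yields the required moments.

**Product nodes.** Apply the left child and then the right child.

**Sum nodes.** If $K_T=1$, apply the child. Otherwise, save the restriction of $Z$ to $\Omega(U_T)$ and create a zero accumulator on that set. For each child $P_t$:

1. Call $\mathrm{Apply}(P_t)$.
2. Add $\phi_t$ times the restriction of $Z$ to the accumulator.
3. Restore the saved entries.

Finally, copy the accumulator into $Z$. By Proposition 1, no child changes entries outside $\Omega(U_T)$. Every child therefore starts from the same table, and the final table is $ZW_T$.

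**Leaves.** Let $L$ have scope $\{j\}$. Write $V^{(0)}=Z$, and compute the *contractions*
$$V^{(m)}[a]=\sum_{u\in[d]^m}Z[a,u]\,Q_L^{(m)}[u],\qquad a\in[d]^{k-m},\quad 1\le m\le k. \tag{2}$$
Up to permutation, an index in $\Omega(\{j\})$ has the form $(a,j^h)$, where $j^h$ denotes $h\ge1$ copies of $j$ and $a$ avoids $j$. Column $j$ of $F_L$ is $e_j+b_L$. Expanding its $h$ copies and using symmetry gives
$$(ZW_L)[a,j^h]=\sum_{m=0}^h\binom hm V^{(m)}[a,j^{h-m}]. \tag{3}$$
We compute all these values and then write them into $Z$. Correctness of $\mathrm{Apply}$ now follows by induction on the tree.

**Time.** The tensor $Q_L^{(m)}$ is supported on $C_j^m$, so (2) costs $O(c^md^{k-m})\subseteq O(cd^{k-1})$. Evaluating (3) on $\Omega(\{j\})$ costs $O(d^{k-1})$.

A sum node with $K_T\ge2$ costs $O(K_T|U_T|d^{k-1})$ apart from its recursive calls. This includes listing its scope, which takes $O(|U_T|)$ time by following one child of each sum node below it. By Proposition 2, these nodes cost $O(d^{k-1}\ell)$ in total. Initialization costs $O(d^k)\subseteq O(d^{k-1}\ell)$, and traversal costs $O(M)$. The total is $O(cd^{k-1}M)$.

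**Space.** Apart from $Z$, each active sum node with $K_T\ge2$ holds $O(|U_T|d^{k-1})$ numbers. These nodes lie on one root-to-leaf path. Their scope sizes strictly decrease, so they sum to at most $d^2$. By Proposition 2, they also sum to at most $\ell$. In a regular circuit they sum to $O(d)$. ∎

### C.2 All Causes

We run the $d$ copies of this algorithm together. The table is now indexed by $[d]\times[d]^k$, where the first coordinate is the cause. All work other than the contractions (2) costs $O(d^kM)$. To accelerate the contractions, we use the following lemma.

**Lemma 1.** *Let $|U|\le s\le d$, and let $\Delta$ be a table supported on $[d]\times\Omega(U)$. The contractions of $\Delta$ with the moments of any $s$ leaves can be computed in $O(d^ks^{\tau-1})$ time.*

*Proof.* Fix $m$. View $\Delta$ as a matrix with rows $(i,a)\in[d]\times[d]^{k-m}$ and columns $u\in[d]^m$. We must multiply it by the $d^m\times s$ matrix whose columns are the tensors $Q_L^{(m)}$. Split the rows into two classes.

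- At most $ksd^{k-m}$ rows have an entry of $a$ in $U$. (There are none if $m=k$.) They give a product of dimensions at most $ksd^{k-m}\times d^m\times s$.
- Every other row is zero outside the columns with an entry in $U$, of which there are at most $ksd^{m-1}$. These rows give a product of dimensions at most $d^{k-m+1}\times ksd^{m-1}\times s$.

In both cases, each displayed dimension is at least $s$, and the product of the three is $ks^2d^k$. By (1), the cost is $O(d^ks^{\tau-1})$. Assembling the matrices costs $O(sd^k)$, and there are only $k$ values of $m$. ∎

*Proof of Theorem 1(b).* Repeating part (a) for each cause gives $O(cd^kM)$. It remains to prove the bound $O(d^{k+\tau-2}M)$.

Divide the joint execution into *steps* of two kinds. A *query* requests the contractions (2) for one leaf. A *write* changes entries in $[d]\times\Omega(\{j\})$ for one variable $j$. A leaf makes one query and one write. Restoring or copying the entries of a sum node $T$ takes $|U_T|$ writes. By Proposition 2, the number of steps is at most
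$$2\ell+\sum_{T:\,K_T\ge2}(K_T+1)|U_T|=O(\ell).$$

The values written depend on earlier answers. However, the positions of the queries and the leaves they concern depend only on the tree, so a second traversal running ahead can supply them. We keep $Z$ explicitly up to date and record the increment made by each write, at a cost of $O(d^k)$ per write.

Let $D$ be the power of two with $d/2<D\le d$. Group the steps into epochs of length $D$, padding the last epoch with empty steps. We process an interval $J$ of steps under the following precondition:

> For every query in $J$, we have stored the contractions of its leaf moments with the table as it stands at the start of $J$.

For an epoch, Lemma 1 with $\Delta=Z$, $U=[d]$ and $s=d$ establishes the precondition in $O(d^{k+\tau-1})$ time.

If $J$ is a single step, we execute it. If that step is a query, the stored answer is correct. If $J$ has length $2s$, we proceed as follows.

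1. Process its first half recursively.
2. Sum the increments made in that half, in $O(sd^k)$ time. The sum $\Delta$ is supported on $[d]\times\Omega(U)$ for a set $U$ of at most $s$ variables.
3. Use Lemma 1 to add the contractions of $\Delta$ to the stored answers of the queries in the second half. By linearity, that half now satisfies the precondition.
4. Process the second half recursively.

The cost $f$ of this schedule satisfies
$$f(1)=O(d^k),\qquad f(2s)\le2f(s)+O(d^ks^{\tau-1}).$$
Since $\tau>2$, we get $f(D)=O(d^{k+\tau-1})$. There are $O(\ell/d)$ epochs, because $\ell\ge d$. Including the other work, the total time is $O(d^{k+\tau-2}M)$.

The increments, stored answers and temporary matrices of an epoch occupy $O(d^{k+1})$ space, which is reused. The remaining space is $d$ times that of part (a). ∎

### C.3 Branching Circuits

*Proof of Theorem 2.* Take $k=1$ and put $A_N=W_N-I$. By Proposition 1,
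$$A_L=\mathbb E[b_L]e_j^\top,\qquad A_T=\sum_t\phi_tA_{P_t},\qquad A_P=A_{N'}+A_{N''}+A_{N'}A_{N''}.$$
By induction, $A_N$ vanishes outside $R_N\times U_N$, where $R_N=U_N\cup\bigcup_{j\in U_N}C_j$. We store only this block. If $s=|U_N|$, it has at most $\rho(s)=\min\{d,(c+1)s\}$ rows.

The product $A_{N'}A_{N''}$ uses only the rows of $A_{N''}$ indexed by $U_{N'}$. By (1), a product node of scope size $s$ therefore costs $O(\rho(s)s^{\tau-1})$. This also covers listing its rows and adding its result to its parent's accumulator. A leaf costs $O(c)$.

We next bound the size of a subtree from below. Put $\gamma=\log_2(2\kappa)$. A sum node of scope size at least $8\cdot2^r$ has at least $(2\kappa)^r$ leaves below it. This is trivial for $r=0$. For $r\ge1$, the node has at least $2\kappa$ grandchildren, each of scope size at least $8\cdot2^{r-1}$, so the claim follows by induction. Consequently, any sum node or leaf of scope size $s$ has at least $(s/16)^\gamma$ leaves in its subtree. Applying this to the larger child of a product node of scope size $s$ gives at least $(s/32)^\gamma$ leaves.

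Distribute the cost of each product node equally among the leaves below it. If the product ancestors of a leaf have scope sizes $s_1<s_2<\cdots$, that leaf is charged
$$O\Big(\sum_r\min\{d\,s_r^{\tau-1-\gamma},\ c\,s_r^{\tau-\gamma}\}\Big). \tag{4}$$
Regularity gives $s_{r+1}\ge2s_r-1\ge\frac32s_r$.

For (a), we have $\gamma>\tau$, so (4) is bounded by a geometric series with sum $O(c)$.

For (b), the circuit is in particular $2$-branching, so we may take $\gamma=2$. Use the bound $cs_r^{\tau-2}$ when $s_r\le d/c$, and $ds_r^{\tau-3}$ otherwise. Since $2<\tau<3$, both sums are geometrically dominated by the value at $d/c$, which is $c^{3-\tau}d^{\tau-2}$.

The cost of the leaves is within both bounds. Writing the output costs $O(d^2)\subseteq O(M)$, since $\ell\ge(d/16)^2$. In a depth-first evaluation, each active node stores $O(d|U_N|)$ numbers, for a total of $O(d^2)$. ∎

## D Proofs of Lower Bounds

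### D.1 A Regular Mixture

Both proofs use the following structure. Let $d\ge16$ be a power of two and let $K\le2^{d/4}$. Arrange $d/2$ of the variables in a fixed *working sequence*, and call the other variables *padding*. Padding variables have no incident edges.

Choose distinct sets $\Pi_1,\dots,\Pi_K$, each containing $d/4$ padding variables. This is possible since $\binom{d/2}{d/4}\ge2^{d/4}$. Order number $z$ lists $\Pi_z$, then the working sequence, then the remaining padding.

Give the root $K$ children of weight $1/K$. Its $z$th subtree, which we call *component* $z$, recursively halves order $z$, with one child at every further sum node. The first halves of the $K$ orders are distinct sets, so the circuit is regular. Each component has $d$ leaves, $d-1$ product nodes and $d-2$ sum nodes. Hence $M=3K(d-1)$.

### D.2 Averaged Effects

Call a multiplication or division *nonscalar* unless it merely scales by a constant. We use three published results, all valid over $\mathbb R$ (see Bürgisser et al., 1997, Chapters 7, 14 and 15).

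1. **Baur & Strassen (1983).** If a rational function can be computed with $t$ nonscalar operations, then it and all its first partial derivatives can be computed with at most $3t$.
2. **Strassen (1973).** A bilinear map computed with $t$ nonscalar operations, divisions included, has tensor rank at most $2t$.
3. **Schönhage (1981).** If the direct sum of $K$ multiplications of $n\times n$ matrices has rank $r>K$, then $Kn^\omega\le r$.

*Proof of Theorem 3.* Use the structure of Appendix D.1. Divide the working sequence into four consecutive layers $H_0,\dots,H_3$ of size $n=d/8\ge2$. For $r=1,2,3$, variables in $H_r$ have candidate set $H_{r-1}$. All other candidate sets are empty.

Let $X_{z,r}$ be the $n\times n$ matrix of leaf means from $H_{r-1}$ to $H_r$ in component $z$. These matrices jointly range over a set with nonempty interior. Indeed, give every present edge weight one, and let each leaf choose at most one parent. Its means can then be any positive numbers with sum less than one.

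Every path from $H_0$ to $H_3$ crosses the layers in order. By independence of the columns within a component, the $H_0\times H_3$ block of the BCE matrix is
$$\frac1K\sum_{z=1}^K X_{z,1}X_{z,2}X_{z,3}.$$
An arithmetic circuit that is correct on an open set computes these polynomials identically. Suppose it uses $t$ nonscalar operations. Additions and one scaling then give
$$f=\sum_{z=1}^K\operatorname{tr}(X_{z,1}X_{z,2}X_{z,3}),\qquad\text{where}\qquad \frac{\partial f}{\partial X_{z,3}[b,a]}=(X_{z,1}X_{z,2})[a,b].$$

By result 1, the $K$ products $X_{z,1}X_{z,2}$ can be computed together with $3t$ nonscalar operations. They involve disjoint sets of variables, so by result 2 the direct sum of $K$ matrix multiplications has rank at most $6t$. This rank is at least $Kn^2>K$, since the outputs are linearly independent. Result 3 now gives
$$t\ge\frac K6\Big(\frac d8\Big)^\omega\ge\frac{d^{\omega-1}M}{18\cdot8^3}.$$
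∎

### D.3 Higher Moments

*Proof of Theorem 4.* We may assume $\varepsilon<1$. Take a CNF formula of any fixed width, with $n$ variables and $m=\mathrm{poly}(n)$ clauses, where $n$ is large. We use the supposed algorithm to count its satisfying assignments.

**Splitting the formula.** Put $\beta=1/(k+\alpha-1)$, and choose $k$ disjoint groups of $\lfloor\beta n\rfloor$ variables. Let $z$ range over the $K=2^{n-k\lfloor\beta n\rfloor}$ assignments to the remaining variables. Let $\mathcal A$ be the disjoint union of the sets of assignments to the $k$ groups, so that $|\mathcal A|=k2^{\lfloor\beta n\rfloor}$.

Put $h=m+k$. Given $z$, say that $a\in\mathcal A$ *covers* an index $t\le m$ if $a$ or $z$ makes a literal of clause $t$ true. Say that $a$ covers $m+r$ if it assigns group $r$. Write $\mathrm{cov}_z(a_1,\dots,a_k)$ for the number of indices in $[h]$ covered by at least one member of the tuple.

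This number equals $h$ exactly when the tuple contains one assignment from each group and, together with $z$, satisfies the formula. Each satisfying assignment thus corresponds to exactly $k!$ such choices of $z$ and an ordered tuple.

**The circuit.** Let $w$ and $g$ be the least powers of two with $w\ge2|\mathcal A|$ and $g\ge h+2$, and put $d=2gw$. For large $n$ we have $K\le2^n\le2^{d/4}$. We can therefore use Appendix D.1, with one component for each $z$.

Divide the working sequence into blocks $0,\dots,g-1$ of length $w$. Since $w$ divides $d/4$, each block is the scope of a sum node in every component. Place the following variables in the first halves of the blocks:

- Block $0$ contains the cause $i$. We write $v_{0,a}=i$ for every $a\in\mathcal A$.
- Block $t\in[h]$ contains a variable $v_{t,a}$ for each $a\in\mathcal A$.
- Block $h+1$ contains variables $u_a$, for $a\in\mathcal A$, in a fixed order. The parents of $u_a$ are $v_{h,a}$ and the preceding $u$-variable, if there is one. The outcome $j$ is the last $u$-variable.

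All other variables are isolated, and all edge weights are one.

Give every sum node of scope size $w$, including those over padding, a second child in which the two halves of its scope are exchanged. The original child has weight $\lambda\in(0,1)$ and the new child has weight $1-\lambda$. Under the original child, $v_{t,a}$ has the single parent $v_{t-1,a}$. Under the new child it has the same parent, unless $a$ covers $t$, in which case it has none. All other parent sets are the same under both children.

The resulting OrderSPN is regular, has point-mass leaves, and has $c=2$ and $M=\Theta(Kd)$. Since $2^{\beta n}\le d\le2^{\beta n}\mathrm{poly}(n)$ and $K=\Theta(2^{(\alpha-1)\beta n})$, we have $M=d^{\alpha+o(1)}$.

**The moment.** The effect $E_{ij}$ counts the elements $a$ for which the chain $i\to v_{1,a}\to\cdots\to v_{h,a}$ is intact. In component $z$, the chains of $a_1,\dots,a_k$ are all intact exactly when the original child is selected in every block covered by the tuple. These selections are independent, so
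$$K\,\mathbb E[E_{ij}^k]=\sum_z\ \sum_{(a_1,\dots,a_k)\in\mathcal A^k}\lambda^{\mathrm{cov}_z(a_1,\dots,a_k)}.$$

The right-hand side is a polynomial in $\lambda$ of degree at most $h$. Its coefficient of $\lambda^h$ is $k!$ times the number of satisfying assignments. We recover this coefficient by evaluating at $\lambda=r/(h+2)$, for $r=1,\dots,h+1$, and interpolating in $\mathrm{poly}(n)$ time. All sum weights used have $O(\log d)$ bits.

**Running time.** Constructing the circuits takes $M\,\mathrm{poly}(n)$ time. Since $k-1-\varepsilon>0$, the total time, including the $h+1$ calls, is
$$d^{k-1-\varepsilon}M\,\mathrm{poly}(n)=Kd^{k-\varepsilon}\,\mathrm{poly}(n)=2^{(1-\varepsilon\beta)n}\,\mathrm{poly}(n).$$
The constant $\varepsilon\beta>0$ does not depend on the clause width, which contradicts SETH. ∎

On these instances, the tables in Appendix C.1 hold moments of integer random variables bounded by $d$, and their denominators divide $K(h+2)^{2g}$. All numbers therefore have $\mathrm{polylog}(d)$ bits. The algorithm of Theorem 1(a) thus runs on them in $O(d^{k-1}M\,\mathrm{polylog}\,d)$ word-RAM time, so the upper and lower bounds match in the same model.
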